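# A Tangent-Plane Proof of the Error Bound for Dynamic Non-Parametric Choice Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the algorithm of Ho-Nguyen and Kılınç-Karzan for fitting a distribution over rankings to choice data that change while the algorithm runs. Their main theorem bounds the optimality gap after $T$ iterations by $\sqrt{2\Omega G^2/T}$ plus two terms measuring the error in the data. Its proof imports the regret bound for Mirror Descent, whose usual derivation rests on Bregman distances and their three-point identity. In this paper, we give a short, self-contained proof for the same iterates, with the same constant and error terms. The proof is a single induction showing that certain affine functions stay below the distance-generating function. It needs no Bregman distance, no three-point identity and no estimate involving the displacement between consecutive iterates.

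## 1 Introduction

A firm that wants to predict demand must know how its customers substitute one product for another. A flexible way to describe this behavior is a probability distribution over rankings of the products. Fitting such a distribution is difficult because there are factorially many rankings and the sales data keep changing. Ho-Nguyen and Kılınç-Karzan [9] address both difficulties with an algorithm that reads the latest data and adds one ranking per iteration. Our goal is a simpler proof of their main result, the error bound [9, Theorem 4.3].

### Non-Parametric Choice Models

There are $n$ items and $m$ assortments $\mathcal A_1,\dots,\mathcal A_m$, of total size $N$. A ranking $\sigma$ determines a vector $a(\sigma)\in\{0,1\}^N$ that marks the top-ranked item of each assortment. The choice probabilities that arise from distributions over rankings form the polytope
$$X:=\operatorname{conv}\{a(\sigma):\ \sigma\text{ a ranking}\}.$$
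Given a distance measure $D$, the estimation problem is to minimize $D(x,p)$ over $x\in X$. The vector $p$ is unknown, and iteration $t$ sees only an estimate $p^t$.

### Literature

Mirror Descent is due to Nemirovski and Yudin [17]. Its standard analysis, by Beck and Teboulle [4], uses the three-point identity of Chen and Teboulle [5]. Bansal and Gupta [3] present it as a potential function argument. Gutman and Peña [7] and Juditsky et al. [13] place it in broader frameworks, again through Bregman distances.

Recovering a primal solution by averaging along a dual method is also well established; see Nesterov [18], Nemirovski et al. [16], Cox et al. [6] and Bach [2]. The algorithm in [9] draws on related ideas of Agrawal and Devanur [1] and Mirrokni et al. [15]. Later versions of that paper [10, 11] enlarge the framework and continue to rely on online convex optimization.

Two earlier ideas are especially close to ours. Maintaining an inequality between a regularizer and accumulated linear models is the idea behind Nesterov's analysis of dual averaging [18]. Juditsky et al. [13, Definition 4.1] isolate a variational condition shared by dual averaging and Mirror Descent, and the left inequality of our Lemma 4.2 is a form of that condition.

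### Our Contributions

1. We rewrite the initialization and all updates of the algorithm as one rule: minimize the distance-generating function minus an affine function lying below it.
2. We derive [9, Theorem 4.3] in full from this rule. The only auxiliary result consists of two standard properties of tangent planes, which we prove by one-variable calculus.

The bound and the individual convexity facts are known. Our contribution is a more direct route from these facts to the bound.

### Outline

Section 2 states the assumptions and the algorithm. Section 3 reviews the existing proofs for comparison only. Section 4 presents our approach and the theorem, and Section 5 concludes. The proofs are in Appendix A.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $[T]=\{1,\dots,T\}$ and use superscripts for iterations. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and $\nabla$ denotes a chosen subgradient. For a data vector $q$, we set
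$$\mathrm{SV}(q):=\min_{x\in X}D(x,q),\qquad D^*(y,q):=\sup_{z\in\mathbb R^N}\{\langle z,y\rangle-D(z,q)\}.$$

### 2.2 Assumptions and Algorithm

We work in the setting of [9, Section 4]. The vectors $p,p^1,\dots,p^T$ are arbitrary.

**Assumption 2.1.** For $q\in\{p,p^1,\dots,p^T\}$, the function $D(\cdot,q)$ is convex, and it is finite and continuous on $X$. There is a closed norm ball $Y\subset\mathbb R^N$ of positive radius such that $D(\cdot,p)$ has a subgradient in $Y$ at every point of $X$. Each $D^*(\cdot,p^t)$ is finite and subdifferentiable on $Y$.

The next assumption is the proximal setup of Juditsky and Nemirovski [14]. Its norm may differ from the one defining $Y$.

**Assumption 2.2.** The distance-generating function $\omega:Y\to\mathbb R$ is convex and continuous. It has a selection of subgradients $\nabla\omega$ that is continuous on $Y^\circ:=\{y\in Y:\partial\omega(y)\neq\emptyset\}$ and satisfies
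$$\langle\nabla\omega(y)-\nabla\omega(v),\,y-v\rangle\ge\|y-v\|^2\qquad\text{for all }y,v\in Y^\circ. \tag{1}$$

Let $\Omega:=\max_Y\omega-\min_Y\omega$, which is positive by (1). Given $G>0$, put $\eta:=\sqrt{2\Omega/(G^2T)}$. The algorithm starts at $y^1:=\arg\min_Y\omega$ and computes, for $t\in[T]$,
$$
\begin{aligned}
\sigma^t&\in\arg\min_\sigma\,\langle a(\sigma),y^t\rangle,\\
g^t&:=a(\sigma^t)-\nabla_yD^*(y^t,p^t),\\
y^{t+1}&:=\arg\min_{y\in Y}\,\{\omega(y)-\langle\nabla\omega(y^t)+\eta g^t,\,y\rangle\}.
\end{aligned}\tag{2}
$$
Its output is $\bar x:=\frac1T\sum_{t=1}^Ta(\sigma^t)$. Any minimizer of $\omega$ minus an affine function lies in $Y^\circ$, since the slope of that function is a subgradient there. Hence $\nabla\omega(y^t)$ is always defined.

**Assumption 2.3.** We have $\|g^t\|_*\le G$ for all $t\in[T]$.

The iterates (2) are exactly those of [9]. There the step size is $\gamma=\sqrt{2\Omega T}/G$ and the direction is $\xi^t=-g^t/T$, so $\gamma\xi^t=-\eta g^t$.

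## 3 Existing Approaches to the Error Bound

### 3.1 Regret and Accuracy Certificate Approaches

Ho-Nguyen and Kılınç-Karzan [9] represent $D$ through its conjugate and pass to a dual problem by the minimax theorem. They then split the optimality gap into a regret term and two data terms. The regret bound is quoted from [8].

The shortest earlier route known to us is that of Cox et al. [6, Propositions 2.1 and 3.1]. It is stated for fixed data but adapts readily to changing data. It bounds the gap by
$$\max_{y\in Y}\frac1T\sum_{t=1}^T\langle g^t,y-y^t\rangle, \tag{3}$$
and refers to the classical Mirror Descent argument for the estimate of (3). We use the same reduction, in the form of inequality (9) below.

### 3.2 Discussion of the Existing Approaches

In both approaches, most of the work lies in the imported estimate. Its classical proof introduces the Bregman distance $V_v(y)=\omega(y)-\omega(v)-\langle\nabla\omega(v),y-v\rangle$. It establishes a first-order optimality condition and the bound $V_v(y)\ge\frac12\|y-v\|^2$, and then takes three further steps.

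1. The three-point identity converts the optimality condition for $y^{t+1}$ into
$$\eta\langle g^t,y-y^{t+1}\rangle\le V_{y^t}(y)-V_{y^{t+1}}(y)-V_{y^t}(y^{t+1}).$$
2. This inequality is based at $y^{t+1}$, whereas (3) is based at $y^t$. The correction $\eta\langle g^t,y^{t+1}-y^t\rangle$ is added and estimated against $V_{y^t}(y^{t+1})$.
3. Summation leaves two boundary distances. The last is dropped by nonnegativity, and the first is bounded by $\Omega$ through a separate optimality argument for $y^1$.

We keep the two preliminary facts, which make up Lemma 4.2. In place of the three steps, we add one affine function to each member of that lemma's inequality and iterate.

## 4 Analysis of Dynamic Learning via Tangent Planes

### 4.1 Reformulation via Affine Minorants

For $v\in Y^\circ$, let $\ell_v(y):=\omega(v)+\langle\nabla\omega(v),y-v\rangle$ be the tangent plane of $\omega$ at $v$. Define the affine functions
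$$h^0(y):=\min_Y\omega,\qquad h^t(y):=\ell_{y^t}(y)+\eta\langle g^t,y-y^t\rangle-\frac{\Omega}{T}\quad\text{for }t\in[T]. \tag{4}$$
Thus $h^t$ is the tangent at $y^t$, tilted by $\eta g^t$ and lowered by $\Omega/T$.

**Observation 4.1.** Additive constants do not affect minimizers. Hence, for every $t\in[T]$, including $t=1$, the point $y^t$ minimizes $\omega-h^{t-1}$ over $Y$. ∎

If a plane lies below $\omega$, it also lies below the tangent at the point where it comes closest to $\omega$. That tangent in turn lies below $\omega$ with a quadratic margin.

**Lemma 4.2.** *Suppose Assumption 2.2 holds. Let $h$ be affine with $h\le\omega$ on $Y$, and let $v$ minimize $\omega-h$ over $Y$. Then*
$$h(y)\ \le\ \ell_v(y)\ \le\ \omega(y)-\tfrac12\|y-v\|^2\qquad\text{for all }y\in Y. \tag{5}$$

### 4.2 The Error Bound

The margin in (5), together with the drop of $\Omega/T$, leaves enough room for the tilt in (4). The planes $h^t$ therefore start at height $\min_Y\omega$, accumulate all the tilts, and never cross $\omega$. This limits the sum of the tilts and gives the main theorem.

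**Theorem 4.3** ([9, Theorem 4.3])**.** *Under Assumptions 2.1–2.3, the output of (2) satisfies*
$$
\begin{aligned}
D(\bar x,p)-\mathrm{SV}(p)\le{}&\sqrt{\frac{2\Omega G^2}{T}}+\sup_{y\in Y}\frac1T\sum_{t=1}^T\big[D^*(y,p^t)-D^*(y,p)\big]\\
&+\frac1T\sum_{t=1}^T\big[\mathrm{SV}(p^t)-\mathrm{SV}(p)\big].
\end{aligned}\tag{6}
$$

The proof shows slightly more: the supremum may be replaced by the value at any subgradient $\bar y\in Y$ of $D(\cdot,p)$ at $\bar x$.

Since $V_v=\omega-\ell_v$, our induction can be translated into Bregman distances, and it yields the classical estimate of (3). It is shorter because it compares the tilted plane with $\omega$ on all of $Y$ before the next iterate is chosen. As a result, no change of base point arises, and the first step is the same as every other step.

The constant in (6) cannot be reduced, as the standard sparsity example on the simplex shows (see Jaggi [12]).

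**Example 4.4.** Take a single assortment containing all $n>T$ items, so that $X$ is the standard simplex. Let $D(x,p)=\|x-p\|_2$ and $p^t=p=(1/n,\dots,1/n)$. We may take $Y$ to be the Euclidean unit ball, $\omega=\frac12\|\cdot\|_2^2$, $\nabla_yD^*(y,p)=p$ and $G=1$. The right side of (6) is then $1/\sqrt T$. Since $\bar x$ has at most $T$ nonzero entries, the left side is
$$\sqrt{\|\bar x\|_2^2-1/n}\ \ge\ \sqrt{1/T-1/n}.$$
The ratio of the two sides tends to $1$ as $n\to\infty$. ∎

## 5 Conclusion and Future Directions

We proved the error bound of Ho-Nguyen and Kılınç-Karzan by following one sequence of affine minorants of $\omega$. The update rule for $y^t$ enters only through the inequality $h^{t-1}\le\ell_{y^t}$ on $Y$, so any point of $Y^\circ$ with this property would serve equally well. It would be interesting to know whether this freedom can be used to repeat rankings and obtain sparser choice models in practice.

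## A Proofs

*Proof of Lemma 4.2.* By continuity, we may assume that $y$ is interior to $Y$. Put $d:=y-v$ and $\varphi(s):=\omega(v+sd)$ for $s\in[0,1]$. The whole segment lies in $Y^\circ$, because $v\in Y^\circ$ and its other points are interior to $Y$. Each difference quotient of $\varphi$ lies between the values of $\langle\nabla\omega(v+sd),d\rangle$ at its two endpoints. As $\nabla\omega$ is continuous, it follows that $\varphi'(s)=\langle\nabla\omega(v+sd),d\rangle$ on $[0,1]$.

Since $\varphi(s)-h(v+sd)$ is smallest at $s=0$, we have $\varphi'(0)\ge h(y)-h(v)$. Adding $\omega(v)\ge h(v)$ gives the left inequality. By (1), we have $\varphi'(s)-\varphi'(0)\ge s\|d\|^2$. Integrating over $[0,1]$ gives the right inequality. □

*Proof of Theorem 4.3.* Suppose that $h^{t-1}\le\omega$ on $Y$, as is the case for $t=1$. By Observation 4.1, inequality (5) holds with $h=h^{t-1}$ and $v=y^t$. Add $\eta\langle g^t,y-y^t\rangle-\Omega/T$ to its three members. Since $\Omega/T=\frac12\eta^2G^2$, the added quantity is at most $\eta G\|y-y^t\|-\frac12\eta^2G^2\le\frac12\|y-y^t\|^2$. Therefore
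$$h^{t-1}(y)+\eta\langle g^t,y-y^t\rangle-\frac\Omega T\ \le\ h^t(y)\ \le\ \omega(y)\qquad\text{for all }y\in Y. \tag{7}$$
By induction, (7) holds for every $t\in[T]$. Summing its left inequality and using $h^T(y)-h^0(y)\le\omega(y)-\min_Y\omega\le\Omega$, we obtain
$$\frac1T\sum_{t=1}^T\langle g^t,y-y^t\rangle\le\frac{2\Omega}{\eta T}=\sqrt{\frac{2\Omega G^2}{T}}\qquad\text{for all }y\in Y. \tag{8}$$

Now let $\bar y\in Y$ be a subgradient of $D(\cdot,p)$ at $\bar x$, and let $x^t$ minimize $D(\cdot,p^t)$ over $X$. The subgradient inequality for $D^*(\cdot,p^t)$, the choice of $\sigma^t$ and the definition of $D^*$ give, in that order,
$$
\begin{aligned}
\langle a(\sigma^t),\bar y\rangle-D^*(\bar y,p^t)-\langle g^t,\bar y-y^t\rangle
&\le\langle a(\sigma^t),y^t\rangle-D^*(y^t,p^t)\\
&\le\langle x^t,y^t\rangle-D^*(y^t,p^t)\\
&\le\mathrm{SV}(p^t).
\end{aligned}\tag{9}
$$
By the choice of $\bar y$, the supremum defining $D^*(\bar y,p)$ is attained at $\bar x$, so $\langle\bar x,\bar y\rangle=D(\bar x,p)+D^*(\bar y,p)$. Averaging (9) over $t$ and applying (8) at $\bar y$ thus yields
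$$D(\bar x,p)\le\sqrt{\frac{2\Omega G^2}{T}}+\frac1T\sum_{t=1}^T\big[D^*(\bar y,p^t)-D^*(\bar y,p)\big]+\frac1T\sum_{t=1}^T\mathrm{SV}(p^t).$$
Subtracting $\mathrm{SV}(p)$ and bounding the middle term by its supremum over $Y$ proves (6). □
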